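\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gather}{\textsc{Gather}}
\newcommand{\Update}{\textsc{Update}}
\newcommand{\Serve}{\textsc{Serve}}
\newcommand{\Run}{\textsc{Run}}

\title{The Covering Canadian Traveller Problem with Late Blockages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-Covering Canadian Traveller Problem ($k$-CCTP), a traveller has to tour a complete metric graph with up to $k$ blocked edges, each of which can be seen only from its endpoints. Hahn and Xefteris gave an $O(\log k)$-competitive algorithm, and a recent exploration algorithm of Balig\'acs, Coester and Zbysi\'nski implies a constant ratio. Both results assume that an edge seen open stays open. We remove this assumption. Suppose that edges may become blocked at any time, that the remaining edges keep the graph connected, and that at most $\ell$ edges are seen blocked after having been seen open. We give a deterministic polynomial-time algorithm that is $O(\sqrt{\ell+1})$-competitive against the best tour avoiding all blocked edges. The ratio is independent of $k$, and the algorithm knows neither $k$ nor $\ell$. For every $\ell$, this is optimal among deterministic algorithms up to a constant factor.
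\end{abstract}

\section{Introduction}

The Canadian Traveller Problem (CTP) of Papadimitriou and Yannakakis~\cite{PY} asks for a short route between two vertices of a known graph in which some edges turn out to be blocked. A blockage is noticed only at an endpoint of the edge. Huang and Liao~\cite{HL} introduced the covering version, CCTP, in which the graph is complete and metric, and the traveller must visit all vertices and come back to the start. With at most $k$ blocked edges it is called $k$-CCTP.

Work on $k$-CCTP rests on two assumptions~\cite{HX,HL}. The first is that the unblocked edges form a connected graph, without which there is no tour. The second is that an edge keeps its state once the traveller has seen it. Under these assumptions, Hahn and Xefteris~\cite{HX} lowered the competitive ratio from $O(\sqrt{k})$ to $O(\log k)$ by a reduction to Online Graph Exploration. Balig\'acs, Coester and Zbysi\'nski~\cite{BCZ} have since found a constant-competitive exploration algorithm, so the ratio of $k$-CCTP is now $\Theta(1)$.

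The second assumption is a real restriction, since a road may close after the traveller has passed it. Both algorithms depend on it, because both retrace earlier steps. We call an edge \emph{late} if the traveller sees it open and, at some later time, sees it blocked. With $\ell$ late edges, restarting the algorithm of~\cite{BCZ} after each of them gives the ratio $O(\ell+1)$.

\paragraph*{Our Contribution}
We determine the deterministic competitive ratio of CCTP without the second assumption, up to a constant factor. It is $\Theta(\sqrt{\ell+1})$, where $\ell$ bounds the number of late edges and the offline tour avoids every edge that is ever blocked. The upper bound (Theorem~\ref{thm:main}) is our main result. It is achieved in polynomial time, for any number of vertices and any number of blockages that are not late. The lower bound (Theorem~\ref{thm:lower}) adapts a known adversary for graphs with failing edges~\cite{Pritchard}.

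In particular, the $O(\log k)$ guarantee of~\cite{HX} can be kept in the presence of $O(\log^2 k)$ late edges, and no more. The case $\ell=0$ is the classical problem. There we recover the constant ratio that follows from~\cite{BCZ}, and we do not claim a smaller constant.

\section{Related Work}

\paragraph*{Online Graph Exploration Problem}
In this problem, due to Kalyanasundaram and Pruhs~\cite{KP}, an agent tours an unknown but fixed weighted graph and learns the edges at a vertex on arriving there. The Nearest Neighbor algorithm has ratio $\Theta(\log n)$~\cite{RSL}. The Blocking algorithm, which postpones an edge while a lighter one is pending nearby, is constant-competitive on planar graphs~\cite{KP,MMS}. For general graphs, Balig\'acs~\cite{Bsub} and Klimm~\cite{Klimm} obtained $O(\log n/\log\log n)$ shortly before the constant bound of~\cite{BCZ}. A lower bound of $4$ is given in~\cite{Blow}.

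We take two things from~\cite{BCZ}. One is the idea of arranging pending edges of equal weight along paths, letting only the ends of a path explore, and joining two paths when their explorations meet. The other is a bound on the weight of separated edge families, quoted as Theorem~\ref{thm:bcz}. What we add is a way to repair such paths after a late blockage, and a limit on their length that lets the traveller resume work wherever they are stranded.

For unweighted graphs whose edges are deleted during the traversal, Pritchard~\cite{Pritchard} showed that $\Theta(n^2)$ steps are necessary and sufficient in the worst case.

\paragraph*{Canadian Traveller Problem}
For the $s$--$t$ problem with $k$ blockages~\cite{BNS}, the optimal deterministic ratio is $2k+1$~\cite{Westphal}. Mudgal et al.~\cite{MTGK} analysed the strategy of replanning after every blockage by bounding the number of long detours. Our Lemma~\ref{lem:detour} is in the same spirit.

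\paragraph*{Covering Canadian Traveller Problem}
The bounds $O(\sqrt k)$~\cite{HL}, $O(\log k)$~\cite{HX} and $O(1)$~\cite{BCZ} all concern the case $\ell=0$. Zhang et al.~\cite{Zhang} consider blockages that arise during the tour for the Steiner Travelling Salesperson Problem, but their traveller is informed of each blockage as it occurs.

\section{Preliminaries}

We fix the model and the notation, and then state the one external result that our proofs use.

\paragraph*{Definition of CCTP with Late Blockages}
The input is a complete graph $G=(V,E)$ on $n\ge2$ vertices, positive costs $c$ that satisfy the triangle inequality, and a start vertex $s$. At the start and after every move, an adversary may block further edges, and these stay blocked. The traveller then sees which edges at the current vertex are blocked and moves along an open one. They must visit all vertices and return to $s$.

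The graph $G^*$ of edges that are never blocked is required to be connected. At most $k$ edges are ever blocked, and at most $\ell$ are late. If all blockages are present from the start, no edge is late and we have the usual $k$-CCTP.

\paragraph*{Competitive Ratio}
Let $\OPT$ be the least cost of a closed walk in $G^*$ through all vertices. An algorithm is $\rho$-competitive if it always pays at most $\rho\cdot\OPT$.

\paragraph*{Notation}
The traveller maintains a graph $H$, which starts as $G$ and loses the edges that are seen blocked. Thus $H$ only shrinks and always contains $G^*$. Distances with respect to $c$ in $H$ and in $G^*$ are written $d_H$ and $d^*$.

The \emph{weight} $w(e)$ of an edge is the least power of two that is at least $c(e)$, so $c(e)\le w(e)<2c(e)$. The \emph{length} of a walk is its total weight, which is an upper bound on its cost. Walks may consist of a single vertex and may be read in either direction. We write $\lambda_W(x,y)$ for the least length of an $x$--$y$ path in $H$ whose edges all have weight less than $W$. This quantity never decreases over time. Throughout, $\gamma=64$.

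\paragraph*{Separated Families}
Let $F$ be a set of edges of $H$, each with a designated endpoint. Then $F$ is \emph{separated} if, for every $W$,
\begin{enumerate}
\item[(i)] $\lambda_W(u,v)\ge\gamma W$ for every $uv\in F$ of weight $W$, and
\item[(ii)] $\lambda_W(x,x')\ge\gamma W$ for the designated endpoints $x,x'$ of any two distinct edges of weight $W$ in $F$.
\end{enumerate}

\begin{theorem}[{\cite[Definition 7 and Theorem 9]{BCZ}}]\label{thm:bcz}
In a connected graph whose edge weights are powers of two, every separated family weighs at most $8$ times as much as a minimum spanning tree.
\end{theorem}

Since $H\supseteq G^*$ and $w<2c$, a separated family in $H$ weighs at most $16\,\OPT$.

\section{Solving CCTP with Late Blockages}

A late blockage causes two difficulties. First, the traveller's plans may use the lost edge many times, and a detour for each use is too expensive. We therefore store all plans as walks, cut them at the lost edge, and reconnect the pieces on each side.

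Second, the traveller may be cut off from every place where exploration is currently allowed to continue. To prevent this, we refuse to join paths that are already long. For a parameter $N$, this multiplies the cost of exploring by $O(N)$. In return, every pending edge of small weight has such a place within distance $O(\OPT/N)$. The two effects cost $O(N+\ell/N)\cdot\OPT$ together, which suggests $N\approx\sqrt{\ell}$.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm for CCTP with late blockages that knows neither $k$ nor $\ell$ and is $O(\sqrt{\ell+1})$-competitive.
\end{theorem}

The algorithm works in \emph{phases}. A phase has an integer parameter $N\ge1$ and a guess $B$ for $\OPT$, and it tries to visit all vertices. It inherits only $H$ and the traveller's position from earlier phases, so ``visited'' will mean visited in the current phase. We describe a phase and then prove the theorem.

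\paragraph*{Events}
Suppose the traveller arrives at a vertex $z$, or begins the phase there. If $z$ is unvisited, it is marked as visited, and the blocked edges between $z$ and unvisited vertices are deleted from $H$. This is a \emph{discovery}. Then all other blocked edges of $H$ at $z$ are deleted, one at a time. Each of these deletions is a \emph{failure}. An edge that fails has been seen open before, so it is late.

Discoveries and failures are the \emph{events}. The \emph{anchor} of a discovery is $z$, and the anchors of a failure are the visited endpoints of the edge. The procedure \Update{} below is called after each event, and the traveller moves on only when all events have been handled.

\paragraph*{Pending Edges}
An edge is \emph{light} if its weight is at most $B/N^3$, and \emph{heavy} otherwise. The distinct weights of light edges are the \emph{scales}. As they are powers of two,
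\begin{equation}\label{eq:scales}
\sum_{\text{scales }W} W\le 2B/N^3 .
\end{equation}
A vertex $x$ is \emph{$\rho$-clear} at scale $W$ if every $y$ with $\lambda_W(x,y)\le\rho W$ is visited. Once this holds, it holds for the rest of the phase.

A \emph{pending edge} is an edge $uv$ of $H$ with $u$ visited and $v$ unvisited. A light pending edge $uv$ of weight $W$ is \emph{ripe} if $u$ is $\gamma$-clear at scale $W$, and \emph{due} if $u$ is $2\gamma$-clear at scale $W$.

\paragraph*{Ropes and Errands}
We store three kinds of walks. All of them lie in $H$ and use visited vertices only. Initially there are none.
\begin{itemize}
\item Each scale $W$ has a collection of \emph{ropes}. A rope has two \emph{ends}, even if it is a single vertex, and each end is either \emph{active} or \emph{waiting}. A pending edge $uv$ of weight $W$ is \emph{covered} if $\lambda_W(u,y)\le\gamma W$ for some vertex $y$ on a rope of scale $W$.
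\item Each waiting end has a \emph{lead}, which is a walk from the vertex of that end to a vertex called its \emph{tip}. The lead is not part of the rope. A lead with no edges is \emph{trivial}.
\item The \emph{errands} are walks that the traveller intends to follow. They will pass through all active ends of all scales.
\end{itemize}
Let $S_W$ be the total length added to ropes of scale $W$ so far. Such a rope is \emph{long} if its length exceeds $S_W/N$. At any time, each scale has at most $N-1$ long ropes.

The next two procedures only change the stored walks and do not move the traveller.

\medskip\noindent
\textbf{Procedure} $\Gather(x,W,\rho)$, for $\rho\in\{0,\gamma\}$ and a vertex $x$ that is $\rho$-clear at scale $W$.
\begin{enumerate}
\item Create a rope of scale $W$ consisting of $x$. Both its ends wait, with trivial leads.
\item \emph{Collect} every waiting end of scale $W$ whose tip $y$ has $\lambda_W(y,x)\le\rho W$. Prolong its lead to $x$ by a path attaining this distance.
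\item While two collected ends belong to different ropes, neither of them long, \emph{splice} them: the two ropes and the two leads are concatenated into one rope, and the two ends disappear. The lengths of the leads are added to $S_W$.
\item Make the remaining collected ends active. Return the closed walk from $x$ that goes out and back along each of their leads, and discard these leads.
\end{enumerate}

\noindent
\textbf{Procedure} \Update. Steps 1--3 are executed only if the event is the failure of an edge $ab$.
\begin{enumerate}
\item Cut the errands by removing all occurrences of $ab$. At each anchor, add a one-vertex errand and concatenate errands that end there until only one such errand is left.
\item Cut the ropes in the same way. The new ends wait, with trivial leads. Truncate every lead that uses $ab$ just before its first use of $ab$.
\item For each anchor $x$ and each scale $W$, call $\Gather(x,W,0)$ and insert the returned walk into an errand at $x$.
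\item Repeat as long as there are a scale $W$ and a vertex $x$ such that
\begin{enumerate}
\item[(T1)] $x$ is the tip of a waiting end of scale $W$ and is $\gamma$-clear at scale $W$, or
\item[(T2)] $x$ is the visited endpoint of an uncovered due edge of weight $W$.
\end{enumerate}
Call $\Gather(x,W,\gamma)$. Choose a path in $H$ of visited vertices, of length at most $2\gamma W$, from an anchor to $x$. At this anchor, insert into an errand the path, the returned walk and the reversed path.
\end{enumerate}
We say that the calls in Step 4 are \emph{triggered}. At a discovery, the traveller will always stand at the first vertex of a \emph{current} errand, and the insertions are made at the front of that errand.

\begin{example}
Suppose a rope from $p$ to $q$ crosses the edge $ab$ three times, first from $a$ to $b$. When $ab$ fails, the rope falls into four pieces: from $p$ to $a$, from $b$ to $b$, from $a$ to $a$, and from $b$ to $q$. If no other ends wait at $a$ or $b$ and no rope involved is long, Step 3 leaves two ropes, one with an active end at $a$ and one with an active end at $b$. Their total length has not grown.
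\end{example}

\paragraph*{Moving the Traveller}
The remaining procedures move the traveller. A failure stops them at once.

\medskip\noindent
\textbf{Procedure} \Serve, for an active end of scale $W$ at the traveller's vertex. Every edge walked during this procedure is added to the front of the current errand, so that this errand continues to start at the traveller. Let $y$ be the vertex of the end.
\begin{enumerate}
\item If some ripe edge $uv$ of weight $W$ has $\lambda_W(y,u)\le\gamma W$, walk to $u$ along a path attaining this distance and cross to $v$. On arrival at $v$, before the discovery is handled, make the end wait, with this walk from $y$ to $v$ as its lead. Stop.
\item Otherwise, if the rope is a single vertex, delete it with both its ends and stop.
\item Otherwise, walk along the edge of the rope at this end. Remove that edge from the rope, so that the end moves with the traveller, and go to Step 1.
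\end{enumerate}
If a failure interrupts the procedure, the end simply stays active at its vertex.

\medskip\noindent
\textbf{Procedure} \Run, for an errand that starts at the traveller and becomes the current errand. Repeat the following. If there is an active end at the traveller's vertex, \Serve{} it. Otherwise, if the errand is a single vertex, delete it and stop. Otherwise, walk along its first edge and remove that edge from the errand.

\medskip
A phase is a sequence of \emph{rounds}, and it finishes when all vertices are visited. A round begins with an \emph{approach}. The traveller chooses a cheapest path in $H$, with respect to $c$, to the set of unvisited vertices. Let $uv$ be its last edge.
\begin{itemize}
\item In a \emph{heavy round}, $uv$ is heavy. The approach follows the path to $v$. We create the one-vertex errand $v$ as the current errand, handle the discovery, and \Run{} this errand.
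\item In a \emph{light round}, $uv$ is light. The approach ends at $u$. The traveller takes a shortest path of visited vertices to a nearest vertex $y$ with an active end, and picks an errand through $y$. One occurrence of $y$ divides this errand into two parts. If both are longer than $B/N$, we \emph{split} it into two errands and \Run{} one of them. Otherwise the traveller takes a shortest path of visited vertices to the far end of the shorter part, and we \Run{} the whole errand from there.
\end{itemize}
The phase opens with a heavy round whose approach is empty and whose vertex $v$ is the traveller's position. A failure ends the round in which it occurs, and we call that round \emph{broken}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two lemmas, both proved below. For an edge $ab$ that is deleted from $H$, define its \emph{detour} as $\Delta(ab)=d_H(a,b)-c(ab)\ge0$, measured just after the deletion. The deletion increases every distance $d_H$ by at most $\Delta(ab)$.

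\begin{lemma}\label{lem:detour}
The detours of any $f$ edges that are deleted one at a time sum to at most $16\sqrt f\cdot\OPT$.
\end{lemma}

\begin{lemma}\label{lem:phase}
A phase is well defined for all $N$ and $B$. There is an absolute constant $C$ such that, if $B\ge\OPT$, every initial part of the phase with at most $N^2$ failures costs at most $CNB$.
\end{lemma}

Start with $N=1$, and let $B$ be the cost of a minimum spanning tree of $G$. Then $B\le\OPT$, and no edge costs more than $B$. If a phase meets more than $N^2$ failures, abandon it and double $N$. If instead its cost exceeds $CNB$, abandon it and double $B$. In both cases a new phase begins.

Each phase costs at most $(C+1)NB$, and the product $NB$ doubles from one phase to the next. We double $N$ only if $N^2<\ell$. By Lemma~\ref{lem:phase}, we double $B$ only if $B<\OPT$. Hence some phase with $N\le2\sqrt{\ell+1}$ and $B\le2\,\OPT$ finishes, and all phases together cost at most $8(C+1)\sqrt{\ell+1}\cdot\OPT$.

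The traveller then follows a cheapest path in $H$ to $s$, and replans whenever an edge is deleted. All vertices have been visited, so each such edge is late. The distance to $s$ is at most $\OPT$ initially, drops by the cost of each step, and rises by at most the detour at each deletion. By Lemma~\ref{lem:detour}, the return costs at most $(1+16\sqrt\ell)\,\OPT$. The running time is discussed at the end of this section.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detour}]
Let $M\ge1$ be an integer. Cutting an optimal tour into $M$ equal arcs partitions $V$ into at most $M$ groups of $d^*$-diameter at most $\OPT/M$. Orient the deleted edges arbitrarily. Suppose that $ab$ is deleted before $a'b'$, that $a,a'$ lie in one group, and that $b,b'$ lie in one group. Just after $ab$ is deleted, $a'b'$ is still in $H$. Together with the triangle inequality for $c$, this gives
\[
d_H(a,b)\le c(a'b')+2\,\OPT/M\le c(ab)+4\,\OPT/M .
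\]
So for each ordered pair of groups, only the last deleted edge can have a detour above $4\,\OPT/M$. At most $M^2$ detours therefore exceed this value.

For $i\ge2$, take $M=\lceil\sqrt i\rceil-1$, so that $M^2<i$ and $M\ge\sqrt i/2$. Then the $i$-th largest detour is at most $8\,\OPT/\sqrt i$. This also holds for $i=1$, since $d_H\le d^*\le\OPT$. Summing over $i\le f$ proves the claim.
\end{proof}

For Lemma~\ref{lem:phase} we need three further lemmas. We first note some direct consequences of the definitions. A lead has length at most $(\gamma+1)W$, or at most $(2\gamma+1)W$ once it has been prolonged. Ropes grow only by splicing, so
\begin{equation}\label{eq:rope}
\text{every rope of scale $W$ has length at most } 2S_W/N+2(2\gamma+1)W .
\end{equation}
After Step 3 of \Gather, the remaining collected ends belong to long ropes and to at most one other rope. Hence
\begin{equation}\label{eq:active}
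\text{a call of \Gather{} activates at most $2N$ ends.}
\end{equation}

\begin{lemma}\label{lem:inv}
\Update{} terminates, and the paths required in its Step 4 exist. Moreover:
\begin{enumerate}
\item[(a)] Once an edge is ripe and covered, it is covered for as long as it is pending, except possibly between a failure and the end of the corresponding Step 3 of \Update.
\item[(b)] After each \Update{} and until the next event, no waiting end has a $\gamma$-clear tip, every due edge is covered, and every active end lies on an errand.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $uv$ be ripe and of weight $W$, and let $P$ be a path from $u$ to a rope that shows it to be covered. Since $u$ is $\gamma$-clear, all vertices of $P$ are visited, so no discovery deletes an edge of $P$. Cutting and splicing preserve the vertices of ropes. \Serve{} removes a vertex from a rope only if that vertex covers no ripe edge. Finally, if an edge of $P$ fails, the part of $P$ before it leads to an anchor, and Step 3 puts this anchor on a rope of scale $W$. This proves (a).

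A triggered call leaves no new waiting end and uncovers nothing. It either reduces the number of waiting ends or covers another edge. So Step 4 terminates, and at that point the first two claims of (b) hold. Between events, clearness does not change, so these claims persist by (a).

We show that the paths exist by induction over the events. Consider a triggered call at a vertex $x$ that is not an anchor. We claim that the current event made $x$ $\rho$-clear, with $\rho=\gamma$ for (T1) and $\rho=2\gamma$ for (T2).
\begin{itemize}
\item For (T1), every lead created or truncated at this event has an anchor as its tip. So $x$ was a tip before the event, and it was not $\gamma$-clear then.
\item For (T2), the edge was pending before the event. If it had been due, it would have been covered, and by (a) it would still be covered.
\end{itemize}
Thus, before the event, some path $P$ of length at most $\rho W$, with weights below $W$, led from $x$ to an unvisited vertex. We may assume that all its other vertices were visited. A discovery deletes no edge of $P$, so in that case the last vertex of $P$ must be the anchor. A failure must have deleted an edge of $P$, and the part of $P$ before that edge ends at an anchor. In both cases we obtain the required path.

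Finally, an end is put on an errand when it is activated. Cutting, concatenating and splitting errands preserve their vertices. \Serve{} extends the current errand along with the moving end, and \Run{} drops a vertex only if no active end is there.
\end{proof}

The next lemma is the reason for not splicing long ropes.

\begin{lemma}\label{lem:near}
Suppose that, between events, $uv$ is a light pending edge. Then $H$ contains a walk of visited vertices from $u$ to an active end, of length at most
\[
\frac2N\sum_W S_W+(7\gamma+3)\frac{2B}{N^3}.
\]
\end{lemma}

\begin{proof}
Let $W=w(uv)$. If $u$ is not $2\gamma$-clear at scale $W$, a path of visited vertices of length at most $2\gamma W$ leads from $u$ to a pending edge of smaller weight.

Otherwise $uv$ is due, and hence covered. Walk at most $\gamma W$ to a rope of scale $W$ and follow the rope to one of its ends. If this end is active, we are done. If not, follow its lead. The tip is not $\gamma$-clear, so a further path of length at most $\gamma W$ reaches a pending edge of smaller weight.

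By~\eqref{eq:rope}, we have walked at most $2S_W/N+(7\gamma+3)W$ in either case. Repeat the argument from the new pending edge. The scale decreases every time, so we end at an active end, and~\eqref{eq:scales} gives the bound.
\end{proof}

\begin{lemma}\label{lem:length}
Let $B\ge\OPT$, and consider an initial part of a phase with at most $N^2$ failures. Then $\sum_W S_W=O(B)$, and the total length added to errands is $O(NB)$.
\end{lemma}

\begin{proof}
Let $m_W$ be the number of triggered calls at scale $W$. We give each of them a \emph{witness}, an edge of weight $W$ whose designated endpoint is the vertex $x$ of the call. For (T2) it is the due edge. For (T1) it is the last edge of the lead. Trivial and truncated leads are collected before any further call is triggered, so this lead was made by \Serve{}, and the witness is the edge through which $x$ was discovered.

We show that the witnesses of each type are distinct, and that those still in $H$ at the end form a separated family there. Every witness was ripe at some time. Its endpoints were then at $\lambda_W$-distance more than $\gamma W$, and this distance never decreases. This gives condition (i).

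For distinctness and condition (ii), take two calls of the same type and scale, first at $x$ and later at $x'$. Suppose that $\lambda_W(x,x')<\gamma W$ at the end. Then this also held at the first call.
\begin{itemize}
\item In type (T1), $x$ was $\gamma$-clear, so $x'$ had already been discovered. The end that triggers the second call has had its lead ever since that discovery. The first call would have collected it, a contradiction.
\item In type (T2), $x$ was $2\gamma$-clear, so $x'$ was visited and $\gamma$-clear. The second witness was therefore already pending and ripe, and the first call covered it. By Lemma~\ref{lem:inv}(a), it cannot trigger the second call.
\end{itemize}
A witness has a visited endpoint, so it can leave $H$ only by a failure. Thus at most $N^2$ witnesses of each type have left $H$, and Theorem~\ref{thm:bcz} yields
\begin{equation}\label{eq:calls}
\sum_W m_WW\le2\Bigl(16\,\OPT+N^2\cdot\frac{B}{N^3}\Bigr)\le34B .
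\end{equation}

Next we bound $S_W$. A new end arises in Step 1 of \Gather{} or by cutting. In both cases its lead is still trivial when the end is first collected and prolonged, and the end is then spliced or activated. So an end adds length to a rope only if it has been active before. It does so at most once, and adds at most $(2\gamma+1)W$.

A triggered call activates at most two ends for the first time, namely the two it creates. There are at most $2N^2$ other calls at scale $W$, and by~\eqref{eq:active} each activates at most $2N$ ends. Hence
\[
S_W\le(2\gamma+1)W\,(2m_W+4N^3),
\]
and $\sum_WS_W=O(B)$ follows from~\eqref{eq:scales} and~\eqref{eq:calls}.

It remains to consider the errands. By~\eqref{eq:active}, the walk inserted for a call at scale $W$ has length $O(NW)$. Step 1 of \Serve{} adds at most $(\gamma+1)W$. Each execution of this step either makes an active end wait or is interrupted by a failure, so there are at most $2N(m_W+2N^2)+N^2$ executions at scale $W$. Step 3 of \Serve{} adds only what it removes from ropes, which is at most $S_W$ in total. Altogether, the length added to errands is
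\[
\sum_W\Bigl(O\bigl(N(m_W+N^2)W\bigr)+S_W\Bigr)=O(NB).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Lemmas~\ref{lem:inv} and~\ref{lem:near} hold for all $N$ and $B$, and they show that every instruction can be carried out. Now let $B\ge\OPT$ and consider an initial part of the phase with at most $N^2$ failures. We count its rounds and then bound their cost.

At most $N^2$ rounds are broken, and at most one is unfinished. Call the others \emph{complete}. A complete light round that splits an errand removes more than $B/N$ of length from the errands. By Lemma~\ref{lem:length}, there are $O(N^2)$ such rounds.

For the other light rounds, we track the number of errands. After Step 1 of \Update, at most two errands end at an anchor. Both ends of any other errand were ends of errands before the failure. So a failure increases the number of errands by at most two. Apart from its failures, a broken or unfinished round increases it by at most one. Complete heavy rounds and complete splitting rounds leave it unchanged, and every other complete light round decreases it by one. There are therefore at most $3N^2+1$ rounds of this last kind, and $O(N^2)$ light rounds in all.

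Now take a complete heavy round, with vertex $v$, that is followed by another complete heavy round. Its errand grows only at the front, so the round ends at $v$. The next approach contains a heavy edge, whose cost exceeds $B/(2N^3)$. Hence every vertex that is unvisited at this moment has $d^*$-distance more than $B/(2N^3)$ from $v$. The vertices $v$ of all such rounds are thus pairwise this far apart. They lie on a tour of cost $\OPT\le B$, so there are at most $2N^3$ of them. Every other complete heavy round is the last round, or is followed by a round that is light or not complete. The total number of rounds is therefore $O(N^3)$.

Let $X$ be the cost of all steps outside approaches. Each step in \Serve{} adds an edge to an errand, and each other step in \Run{} removes one. These steps cost $O(NB)$ by Lemma~\ref{lem:length}. In a light round, the walk from $u$ to the start of the errand costs $O(B/N)$ by Lemmas~\ref{lem:near} and~\ref{lem:length}. As there are $O(N^2)$ light rounds, $X=O(NB)$.

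For the approaches, let $h$ be the $d_H$-distance from the traveller to the set of unvisited vertices, and let $h_z$ be its value just after the discovery of $z$. Between two discoveries, $h$ drops by the cost of each approach step. It rises by at most the cost of each other step, and by at most the detour at each failure. Let $Z$ be the set of vertices whose discovery is followed by an approach step before the next discovery. Then $|Z|$ is at most the number of rounds. Since $h\ge0$, Lemma~\ref{lem:detour} bounds the cost of all approaches by
\[
\sum_{z\in Z}h_z+X+16N\cdot\OPT .
\]
We bound the sum as in the analysis of Nearest Neighbor~\cite{RSL}. If $z'$ is discovered after $z$, then $h_z\le d^*(z,z')$. So the $i$ vertices of $Z$ with the largest values $h_z$ are pairwise at least as far apart as the $i$-th largest value. They lie on an optimal tour, so that value is at most $\OPT/i$. Hence
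\[
\sum_{z\in Z}h_z\le\sum_{i=1}^{|Z|}\frac{\OPT}{i}=O(1+\log N)\cdot\OPT,
\]
and the total cost is $O(NB)$.
\end{proof}

\begin{remark}
The algorithm never uses an edge after seeing it blocked. Theorem~\ref{thm:main} therefore also holds if blocked edges may reopen, with $G^*$ still the graph of edges that are never blocked.
\end{remark}

The dependence on $\ell$ cannot be improved by any deterministic algorithm. The following is essentially the quadratic lower bound of Pritchard~\cite{Pritchard}, expressed in our parameters. We include a proof for our model.

\begin{theorem}\label{thm:lower}
For every $\ell\ge1$ and every deterministic algorithm, an adversary that blocks at most $\ell$ edges in total can force a cost above $\frac14(\sqrt{2\ell}-2)\cdot\OPT$, even if all edges cost $1$.
\end{theorem}

\begin{proof}
Let $n\ge3$ be the largest integer with $(n-1)(n-2)/2\le\ell$, so that $n>\sqrt{2\ell}$. Fix a vertex $t\ne s$. The adversary keeps a set $K$ that contains the traveller and a \emph{gate} $g\notin K$. Initially $g=t$ and $K=V\setminus\{t\}$.

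While $|K|\ge2$, the adversary plays a stage. Whenever the traveller stands at a vertex $x\in K$, the edge $xg$ is blocked before their next move. As soon as only one vertex $y\in K$ has an open edge to $g$, the stage ends. The vertex $y$, which is not the traveller's position, leaves $K$ and becomes the gate. The next stage begins before the traveller moves.

During the stages, all edges from the traveller to present and former gates are blocked, so the traveller stays in $K$. A stage with $|K|=m$ blocks $m-1$ edges and lasts for at least $m-2$ moves. Over $m=n-1,\dots,2$, exactly $(n-1)(n-2)/2$ edges are blocked.

At the end, the open edges form a Hamiltonian path, with the traveller at one end and the unvisited vertex $t$ at the other. Thus $\OPT=2(n-1)$, while the traveller pays at least
\[
\frac{(n-2)(n-3)}2+(n-1)>\frac{(n-1)(n-2)}2=\frac{n-2}4\cdot\OPT .\qedhere
\]
\end{proof}

Every late edge is a blocked edge, so the two theorems give the following.

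\begin{corollary}
The optimal deterministic competitive ratio of CCTP with at most $\ell$ late edges is $\Theta(\sqrt{\ell+1})$. If at most $k\ge1$ edges are blocked, at arbitrary times, it is $\Theta(\sqrt k)$.
\end{corollary}

It remains to check the running time in Theorem~\ref{thm:main}. We have $N=O(n)$, and $\OPT$ is at most $2n$ times the first guess $B$, so there are $O(\log n)$ phases. A phase has at most $|E|$ scales, at most $|E|$ failures, and at most $2|E|$ triggered calls, since witnesses of the same type are distinct. By~\eqref{eq:active} it has polynomially many activations, and every lead has $O(n)$ edges. So only polynomially many edges are ever added to ropes and errands. Every complete round discovers a vertex, deletes an errand without creating one, or removes an edge from an errand. The number of rounds is therefore polynomial too, and each instruction needs only shortest path computations.

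\section{Concluding Remarks}

We have shown that CCTP remains tractable when an edge that was seen open may close. With $\ell$ such edges, the optimal deterministic ratio is $\Theta(\sqrt{\ell+1})$, however many other edges are blocked.

Two questions arise from the proofs. The adversary of Theorem~\ref{thm:lower} reacts to the traveller's position, so a randomized algorithm might do much better against a schedule of blockages fixed in advance. Also, Lemma~\ref{lem:detour} uses the triangle inequality, and we do not know the right dependence on $\ell$ for the exploration of arbitrary weighted graphs. For $\ell=0$, the value of the optimal constant remains open.

\begin{thebibliography}{99}

\bibitem{Blow} J.~Balig\'acs. A lower bound of 4 for online graph exploration. arXiv:2607.15113, 2026.

\bibitem{Bsub} J.~Balig\'acs. Sublogarithmic online graph exploration. arXiv:2611.14827, 2026.

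\bibitem{BCZ} J.~Balig\'acs, C.~Coester, and M.~Zbysi\'nski. Constant-competitive online graph exploration. arXiv:2612.00170, 2026.

\bibitem{BNS} A.~Bar-Noy and B.~Schieber. The Canadian Traveller Problem. In \emph{SODA}, 1991.

\bibitem{HX} N.~Hahn and M.~Xefteris. The Covering Canadian Traveller Problem revisited. In \emph{MFCS}, pages 53:1--53:12, 2023. arXiv:2304.14319.

\bibitem{HL} Y.~Huang and C.-S.~Liao. The Canadian Traveller Problem revisited. In \emph{ISAAC}, 2012.

\bibitem{KP} B.~Kalyanasundaram and K.~R.~Pruhs. Constructing competitive tours from local information. \emph{Theoretical Computer Science}, 130(1):125--138, 1994.

\bibitem{Klimm} M.~Klimm. A sublogarithmic competitive algorithm for online graph exploration. arXiv:2611.14755, 2026.

\bibitem{MMS} N.~Megow, K.~Mehlhorn, and P.~Schweitzer. Online graph exploration: New results on old and new algorithms. \emph{Theoretical Computer Science}, 463:62--72, 2012.

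\bibitem{MTGK} A.~Mudgal, C.~Tovey, S.~Greenberg, and S.~Koenig. Bounds on the travel cost of a Mars rover prototype search heuristic. \emph{SIAM Journal on Discrete Mathematics}, 19(2), 2005.

\bibitem{PY} C.~H.~Papadimitriou and M.~Yannakakis. Shortest paths without a map. \emph{Theoretical Computer Science}, 84(1):127--150, 1991.

\bibitem{Pritchard} D.~Pritchard. Nearest neighbor network traversal. arXiv preprint, 2007.

\bibitem{RSL} D.~J.~Rosenkrantz, R.~E.~Stearns, and P.~M.~Lewis~II. An analysis of several heuristics for the traveling salesman problem. \emph{SIAM Journal on Computing}, 6(3):563--581, 1977.

\bibitem{Westphal} S.~Westphal. A note on the $k$-Canadian Traveller Problem. \emph{Information Processing Letters}, 106(3):87--89, 2008.

\bibitem{Zhang} H.~Zhang, W.~Tong, Y.~Xu, and G.~Lin. The Steiner Traveling Salesman Problem with online edge blockages. \emph{European Journal of Operational Research}, 243(1):30--40, 2015.

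\end{thebibliography}

\end{document}
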